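# The Exact Tracking Limit of Time-Varying Poisson Autoregression under Rare Breaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the time-varying Poisson autoregressive (TV-PAR) filter of Angelini, Cavaliere, D'Innocenzo and De Angelis can follow a step intensity. The data are independent Poisson counts with a fixed number $K\ge2$ of regimes, each of length $n$ and with a fixed level. We minimize the realized mean squared error over the starting values and all five parameters, subject only to $|\phi_\alpha|\le1$ and $\kappa_\alpha\ge0$. The minimum is asymptotic in probability to $C^*n^{-3/5}(\log n)^{1/5}$, with an explicit constant $C^*$. Since the minimum is taken after the data are seen, no method of estimating the parameters can improve on it. A deterministic tuning that depends on the levels attains the constant, and maximum likelihood over a fine lattice attains the order. By comparison, the best constant-gain filter has error $n^{-1/2}$ up to logarithms, while unrestricted forecasts achieve $O(n^{-1}\log n)$.

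## 1. Introduction

Observation-driven models for counts update a Poisson intensity from past data, as in Davis et al. (2003) and Fokianos et al. (2009). In the score-driven approach of Creal et al. (2013) and Harvey (2013), the update is the scaled score multiplied by a coefficient, which we call the gain. A large gain reacts quickly to a break but transmits noise between breaks. Blasques et al. (2019) address this conflict by letting the gain respond to the product of successive scores. Angelini et al. (2022) bring the idea to counts with the TV-PAR model. In their Monte Carlo study the intensity is a step function, and the TV-PAR filter beats its constant-gain counterpart in every design that contains a break.

In this paper we find the largest improvement that the TV-PAR filter can deliver in such a design. With a fixed number of regimes of length $n$ and fixed levels, its smallest possible mean squared error is
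$$
\big(C^*+o_P(1)\big)\,n^{-3/5}(\log n)^{1/5}.
$$
A time-varying gain therefore improves the exponent from $1/2$ to $3/5$. It still falls polynomially short of the order $n^{-1}\log n$, which is available without knowledge of the break dates. The lower bound holds simultaneously for all starting values and all parameters with $|\phi_\alpha|\le1$ and $\kappa_\alpha\ge0$. It requires neither stationarity nor invertibility of the filter.

Gains driven by the agreement of successive errors go back to Kesten (1958). Variants for tracking are studied by Mathews and Xie (1993), Kushner and Yang (1995) and Aboulnasr and Mayyas (1997). The trade-off for a constant gain is classical, as is the method of approximating a recursion by a differential equation and a linear fluctuation process; see Benveniste et al. (1990). For score-driven filters with a fixed learning rate, Donker van Heel et al. (2025) give stability conditions and error bounds.

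The closest theory for time-varying gains is local or relative to a comparator. Blasques et al. (2019) establish a local Kullback–Leibler improvement. Lillo et al. (2026) bound the regret against other gains applied to the same realized states and scores, which does not compare different filtered paths. Livieri and Palmari (2026) identify the score product as the one-step truncation of an exact loss gradient. These results do not give the tracking error of the filter or a lower bound over its tunings.

Section 2 sets out the design and two benchmarks. Section 3 gives the exact limit, Section 4 treats maximum likelihood, and Section 5 concludes. The proofs are in Appendix A. They do not use the stationarity or limit theory of Angelini et al. (2022).

## 2. The TV-PAR filter under structural breaks

Fix $K\ge2$ and positive levels $\Lambda_1,\dots,\Lambda_K$ with $\Lambda_j\ne\Lambda_{j-1}$, and let $T=Kn$. The observations $y_1,\dots,y_T$ are independent, with
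$$
y_t\sim\mathcal Pois(\lambda^0_t),\qquad \lambda_t^0=\Lambda_j\quad\text{for }(j-1)n<t\le jn. \tag{1}
$$
The experiment of Angelini et al. (2022, Section 4) uses two alternating levels. All our limits are as $n\to\infty$.

We drop the subscript from $\delta_\alpha,\phi_\alpha,\kappa_\alpha$. The TV-PAR filter, which has no covariates, is
$$
\log\hat\lambda_{t+1}=\omega+\beta\log\hat\lambda_t+\alpha_{t+1}e_t,\qquad e_t=y_t/\hat\lambda_t-1, \tag{2}
$$
$$
\alpha_{t+1}=\delta+\phi\alpha_t+\kappa e_te_{t-1}. \tag{3}
$$
A *tuning* is a vector $\vartheta=(\omega,\beta,\delta,\phi,\kappa,\hat\lambda_1,\alpha_1,e_0)$. Let $\Theta$ be the set of all tunings with $|\phi|\le1$, $\kappa\ge0$ and $\hat\lambda_1>0$. It contains the parameter space used for estimation by Angelini et al. (2022). We write $\epsilon=1-\phi$ and, when $\phi<1$, $a=\delta/\epsilon$ for the baseline gain, which they denote by $\bar\alpha$. The realized mean squared error is
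$$
R_n(\vartheta)=\frac1T\sum_{t=1}^T(\hat\lambda_t-\lambda^0_t)^2 .
$$

The first benchmark is the constant-gain filter. Its rate is the familiar one, and we record it with the tuning chosen in hindsight.

**Proposition 1.** *Under (1) there is a constant $C$ such that, with probability tending to one,*
$$
n^{-1/2}(\log n)^{-C}\le\inf_{\vartheta\in\Theta:\ \phi=\kappa=0}R_n(\vartheta)\le n^{-1/2}(\log n)^{C}.
$$

**Remark 1.** The second benchmark is the standard mixture bound for piecewise constant sources; see Merhav (1993) and Willems (1996). Given a bound $\bar\Lambda$ on the levels, mix uniformly over all step intensities with at most $K$ pieces and values in $T^{-1}\mathbb Z\cap(0,\bar\Lambda]$. There are $T^{O(1)}$ of them, and one has Kullback–Leibler divergence $O(1)$ from the true law. By the chain rule, the expected divergences of the predictive laws $p_t$ sum to $O(\log n)$. By Pinsker's inequality, the forecast $-\log p_t(0)$ has expected mean squared error $O(n^{-1}\log n)$. □

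## 3. Optimal tracking accuracy

We first show that an error of order $n^{-3/5}$ forces a particular scaling of the parameters. It is enough to control the truncated loss
$$
S(\vartheta)=\sum_{t=1}^T\min\{(\log\hat\lambda_t-\log\lambda_t^0)^2,1\},
$$
which is at most a constant multiple of $TR_n(\vartheta)$. Below, $\mathcal E_n$ is the event constructed in Lemma A.1. It does not depend on $\vartheta$, and $\mathbb P(\mathcal E_n)\to1$.

**Proposition 2.** *Under (1), for every $p>0$ there is a $C$ such that the following holds on $\mathcal E_n$ for large $n$. Every $\vartheta\in\Theta$ with $S(\vartheta)\le n^{2/5}(\log n)^p$ satisfies*
$$
\begin{gathered}
n^{2/5}\epsilon,\ \ n^{4/5}\kappa\ \in\ [(\log n)^{-C},(\log n)^C],\\
n^{3/5}|a|+n^{9/10}(|\omega|+|1-\beta|)\le(\log n)^C .
\end{gathered}\tag{4}
$$

We next define the constant. Let $G(u)=\log(1+u)-u/(1+u)$. For $j\ge2$ put
$$
\Delta_j=\frac{\Lambda_{j-1}}{\Lambda_j}-1,\qquad c_j=\sqrt{2G(\Delta_j)},\qquad
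\mathcal I_j=\int_0^{\Delta_j}\frac{u\,du}{\sqrt{2\{G(\Delta_j)-G(u)\}}}\in(0,\infty).
$$
Set
$$
H(r)=\sum_{j=2}^K\Lambda_j^2\{\mathcal I_j+(r-c_j)_+\},\qquad M_\pm=\sum_{j=1}^K\Lambda_j^{\pm1}.
$$
The function $H(r)^3/r$ is continuous on $(0,\infty)$ and diverges at both ends. Let $r^*$ be a minimizer and define
$$
C^*=\frac5{3K}\left(\frac{9M_+M_-}{80}\,\frac{H(r^*)^3}{r^*}\right)^{1/5},\qquad \psi_n=n^{-3/5}(\log n)^{1/5}.
$$
Finally, let $\vartheta_n^*$ be the tuning with $\omega=0$, $\beta=1$, $\hat\lambda_1=\Lambda_1$, $\alpha_1=a$, $e_0=0$ and
$$
\kappa=\left(\frac{80\,r^*H(r^*)^2}{9M_+M_-\,n^2\log n}\right)^{2/5},\qquad
\epsilon=\frac{10r^*\sqrt\kappa}{\log n},\qquad
a=\kappa\sqrt{\frac{M_-}{2\epsilon M_+}} . \tag{5}
$$

**Theorem 3.1.** *Under (1),*
$$
\psi_n^{-1}\inf_{\vartheta\in\Theta}R_n(\vartheta)\xrightarrow{P}C^*
\qquad\text{and}\qquad
\psi_n^{-1}R_n(\vartheta_n^*)\xrightarrow{P}C^* .
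$$

**Remark 2.** The proof reduces the minimization of $TR_n$ to that of
$$
\frac n{2|a|}\Big(a^2M_++\frac{\kappa^2}{2\epsilon}M_-\Big)+\frac{H(r)}{\sqrt\kappa},\qquad r=\frac{\epsilon\log n}{10\sqrt\kappa}. \tag{6}
$$
The first term is the cost of noise between breaks, including the noise in $\alpha_t$ itself. The second is the cost of the breaks. After a break the gain surges to $c_j\sqrt\kappa$, at a cost proportional to $\mathcal I_j$. The baseline gain takes over only when the error has fallen to about $n^{-1/10}$. If the surge fades before then, the filter pays the additional term $(r-c_j)_+$. This is the origin of the logarithm. □

Angelini et al. (2022, Proposition 1) impose $\beta|\beta+a|<1$, which $\vartheta_n^*$ violates. For a nonnegative baseline gain the violation cannot be avoided.

**Corollary 3.1.** *Let $\Theta'$ consist of the tunings in $\Theta$ with $\phi<1$, $a\ge0$ and $\beta|\beta+a|<1$. Under (1), for every $p>0$,*
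$$
n^{3/5}(\log n)^{-p}\inf_{\vartheta\in\Theta'}R_n(\vartheta)\xrightarrow{P}\infty .
$$

## 4. Maximum likelihood estimation

The lower bound in Theorem 3.1 applies to every estimator with values in $\Theta$. The tuning (5) uses the unknown levels, but its order of accuracy can be reached from the data alone.

Let $\Theta_n$ contain the tunings with $(\omega,\beta,\delta,\phi,\kappa)\in T^{-2}\mathbb Z^5\cap[-1,1]^5$, $|\phi|<1$, $\kappa\ge0$, and starting values $\hat\lambda_1=1$, $\alpha_1=a$, $e_0=0$. Let
$$
\hat\vartheta_n\in\operatorname*{argmax}_{\vartheta\in\Theta_n}\sum_{t=1}^T(y_t\log\hat\lambda_t-\hat\lambda_t).
$$

**Theorem 4.1.** *Under (1) there is a constant $C$ such that, for every $\eta>0$,*
$$
\mathbb P\big\{(C^*-\eta)\psi_n\le R_n(\hat\vartheta_n)\le C\psi_n\big\}\to1 .
$$

**Remark 3.** The upper bound is proved for the lattice estimator only, and we do not claim that this estimator attains $C^*$. By Proposition 2 it obeys (4) with probability tending to one. Estimates of $\beta$ and $\phi$ close to one thus arise from independent counts with a few breaks. □

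## 5. Conclusion

For rare breaks of fixed size, the best mean squared error of the TV-PAR filter is asymptotic to $C^*n^{-3/5}(\log n)^{1/5}$. The advantage over a constant gain is a genuine change of rate. The remaining gap to $n^{-1}\log n$ is a property of the recursions (2)–(3), and no choice of tuning in $\Theta$ removes it. Our results are asymptotic and concern the linear gain equation (3) without covariates. We do not treat shrinking breaks or a growing number of regimes.

## Appendix A. Proofs

The auxiliary Lemmas A.1–A.5 are stated and proved at the end. They do not rely on the results of Sections 2–4.

### Notation and elementary facts

Let $L=\log n$ and $h=n^{-1/5}$. Apart from Lemma A.1 and the proof of Theorem 4.1, the arguments are deterministic. For each $n$ we take an arbitrary outcome in $\mathcal E_n$ and an arbitrary tuning. A conclusion that holds for all such sequences and their subsequences holds uniformly on $\mathcal E_n$.

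We write $A\preceq A'$ or $A=O^*(A')$ if $|A|\le L^CA'$ for some $C$ and all large $n$, uniformly in the dates involved. We write $A\approx A'$ if both are positive and the relation holds in both directions. We write $A\ll A'$ if, for every $C$, eventually $|A|\le L^{-C}A'$. For nonnegative sequences, failure of $A'\preceq A$ gives a subsequence with $A\ll A'$. The letters $I,J$ denote intervals of dates, and $\|u\|_I^2=\sum_Iu_t^2$.

For $t$ in regime $j$ put
$$
f_t=\log\hat\lambda_t,\quad x_t=f_t-\log\Lambda_j,\quad u_t=e^{x_t}-1,\quad g_t=\frac{u_t}{1+u_t},\quad \xi_t=\frac{y_t}{\Lambda_j}-1,
$$
with $\xi_0=0$. Then $e_t=(\xi_t-u_t)/(1+u_t)$ and $(\hat\lambda_t-\lambda_t^0)^2=\Lambda_j^2u_t^2$. Let $B=3+\max_j|\log\Lambda_j|$. When $|f_t|\le B$, the quantities $u_t^2$, $g_t^2$ and $\min(x_t^2,1)$ agree up to constant factors. Define also
$$
\gamma=1-\beta,\quad d_j=\omega-\gamma\log\Lambda_j,\quad \bar d=|\gamma|+\max_j|d_j|,\quad \bar\epsilon=1-|\phi|,\quad m_\phi=\min(m,1/\bar\epsilon).
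$$

*Recursions.* By (2),
$$
f_{t+1}-f_t=d_j-\gamma x_t+\alpha_{t+1}e_t. \tag{A.1}
$$
If $t$ and $t+1$ lie in regime $j$, $|f_t|\le B$ and $\bar d+|\alpha_{t+1}e_t|\le1$, a Taylor expansion gives
$$
u_{t+1}-u_t=d_j+\alpha_{t+1}(\xi_t-u_t)+O^*(\alpha_{t+1}^2+\bar d|u_t|+\bar d^{\,2}). \tag{A.2}
$$
Given a starting date $s$, let $\bar Y_s=\alpha_s$ and $\bar Y_{t+1}=\delta+\phi\bar Y_t$. With $\chi_t=e_te_{t-1}-\xi_t\xi_{t-1}-g_t^2$, equation (3) becomes
$$
\alpha_t=\bar Y_t+v_t+\kappa\sum_{k=s}^{t-1}\phi^{t-1-k}(\xi_k\xi_{k-1}+\chi_k),\qquad v_t=\kappa\sum_{k=s}^{t-1}\phi^{t-1-k}g_k^2. \tag{A.3}
$$
The definition of $v_t$ implies
$$
\kappa\sum_{k\le i<t}g_i^2=v_t-v_k+\epsilon\sum_{k\le i<t}v_i. \tag{A.4}
$$

*Two summation bounds.* Suppose $|\sum_I\zeta_t|\le C_1\sqrt{|I|}$ for all $I\subset J$. Abel summation bounds $|\sum_JF_t\zeta_t|$ by $C_1\sqrt{|J|}$ times the sum of $\max_J|F_t|$ and the total variation of $F$ on $J$. If $|F_t-F_k|\le C_2\sqrt{|t-k|}$ on $J$, we also have
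$$
\Big|\sum_JF_t\zeta_t\Big|\le C_1\sqrt{|J|}\,\min_J|F_t|+O\big(C_1C_2|J|\log(2|J|)\big). \tag{A.5}
$$
This is the discrete borderline case of the inequality of Young (1936). To prove it, bisect $J$ repeatedly and freeze $F$ at the left endpoint of each piece. Bisecting a piece $I$ changes the frozen sum by at most $C_1C_2|I|$, so each generation costs at most $C_1C_2|J|$. Moving the initial freezing point to the minimizer of $|F|$ costs the same amount.

*Crossing a break.* Let $c=\min(1,|\log(\Lambda_1/\Lambda_2)|)/3$. At most $S/c^2$ dates have $|x_t|>c$. If $S=o(n)$, there are therefore dates $t'\le n<t''$ with
$$
|x_{t'}|\le c,\qquad |f_{t''}-f_{t'}|\ge c,\qquad t''-t'=O(1+S). \tag{A.6}
$$

### Proof of Proposition 1

Suppose that $S\ll\sqrt n$ along a subsequence. Lemma A.2, with $S_0=\sqrt n$ and $\ell=n$, gives $|\delta|+\bar d\preceq n^{-1/2}$. By (A.1), $f_t$ moves by $O^*(n^{-1/2})$ per period while it lies in $[-B,B]$. It thus moves by $o(1)$ between $t'$ and $t''$, contradicting (A.6).

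For the upper bound take $\omega=0$, $\beta=1$, $\delta=n^{-1/2}$ and $\hat\lambda_1=\Lambda_1$. Let $t_0$ be the first date of a regime. While $|f_t|\le B$, (A.2) and Lemma A.1(i) give
$$
u_t=(1-\delta)^{t-t_0}u_{t_0}+O^*(n^{-1/4}).
$$
By induction $f_t$ never leaves $[-B,B]$, and $\sum u_t^2\preceq\sqrt n$. ∎

### Proof of Proposition 2

Let $S_0=h^{-2}L^p$.

*Step 1: first bounds.* Apply Lemma A.2 with $\ell=n$, so that $m\approx h^{-3}$. We obtain
$$
\bar d\preceq h^{9/2},\qquad \kappa\preceq h^3(\bar\epsilon\vee h^3)^{1/2},\qquad \delta\preceq h^3(\epsilon\vee h^3). \tag{A.7}
$$
The first two bounds are immediate. For the third, sum (3) over the last $m$ dates of a calm window. There $\alpha_t\preceq h^3$ and $\sum e_te_{t-1}\preceq\sqrt m+\sum|x_t|\preceq\sqrt m$. Hence $\delta\preceq h^6+\epsilon h^3+\kappa h^{3/2}$, which suffices.

If $\phi\ge0$, $\epsilon\preceq h^2$ and $h^4\preceq\kappa$, then (A.7) gives (4). Otherwise one of the following holds along a subsequence:

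- (a) $h^2\ll\bar\epsilon$;
- (b) $\bar\epsilon\preceq h^2$ and $\kappa\ll h^4$;
- (c) $\bar\epsilon\preceq h^2$ and $\phi<0$.

We show that each case contradicts (A.6).

*Step 2: the gain stays small.* Let $\ell=\lfloor h^{-4.1}\rfloor$, and let $s$ be an anchor in regime 1, as defined in Lemma A.2. Suppose $\bar Y_t\preceq h^{2.1}$ on $[s,s+\ell']$ for some $\ell'\le\ell$. We claim that $|f_t|\le B$ and $\alpha_t\ll h^2$ on this interval.

Assume inductively that $|f_k|\le B$ and $|\alpha_k|\le h^2$ for $s\le k<t$. In case (a),
$$
\alpha_t-\bar Y_t\preceq\kappa/\bar\epsilon\preceq h^3/\sqrt{\bar\epsilon}\ll h^2 .
$$

In cases (b) and (c), Lemma A.3 applies. Cut the sum involving $\chi_k$ in (A.3) into blocks of length $\lfloor h^{-2}\rfloor$. The largest discount weights of the blocks sum to $O^*(h^2\ell_\phi)$, and $\sum u_k^2\preceq h^{-2}$. Abel summation within blocks and the Cauchy–Schwarz inequality across blocks bound that sum by $O^*(\sqrt{\ell_\phi}+h^2\ell_\phi)$. The date $s$ and the first date of a regime each add only $O^*(1)$. With Lemma A.1(i) and (A.7), this gives
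$$
\alpha_t-\bar Y_t-v_t\preceq\kappa(\sqrt{\ell_\phi}+h^2\ell_\phi)\preceq h^{2.4}. \tag{A.8}
$$
In case (b), $v_t=O(\kappa S)\ll h^2$. In case (c) the sum defining $v_t$ alternates, and $g_k^2$ changes by $O^*(h^2)$ per period within a regime. Pairing consecutive terms gives $v_t\preceq\kappa(1+h^2\ell_\phi)\preceq h^{2.4}$.

Thus $\alpha_t\ll h^2$ in all cases, and by (A.1) the increments of $f$ up to date $t$ are $\ll h^2$. For $|f|$ to pass from $B-1$ to $B$ would then take more than $S$ dates, each with $|x|\ge1$. This is impossible, and the claim follows.

*Step 3: the deterministic part.* We show that
$$
\delta\sum_{i<k}\phi^i\preceq h^{2.1}\qquad(k\le\ell). \tag{A.9}
$$
If $\epsilon\ge h^3$, this follows from (A.7). If $\epsilon<h^3$, then $\kappa\preceq h^{4.5}$ and $\delta\preceq h^6$. All but a vanishing fraction of the windows in Step 1 are calm, so regime 1 contains two of their anchors at a distance $\ell'\sim h^{-3.8}$. Starting from the first, $\bar Y_t\preceq h^{2.2}$ up to the second, so Step 2 applies. At both anchors $\alpha_t\preceq h^3$, and $v_t\preceq\kappa S\preceq h^{2.5}$. Hence (A.8) gives $\delta\sum_{i<\ell'}\phi^i\preceq h^{2.4}$. Since $\phi^i$ is nonincreasing and $\ell/\ell'\approx h^{-0.3}$, (A.9) follows.

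Finally, Lemma A.2 gives an anchor $s\in[n-\ell/2,n-\ell/4]$ with $\alpha_s\preceq S_0/\ell\preceq h^{2.1}$. By (A.9), Step 2 applies on $[s,s+\ell]$, which contains $t'$ and $t''$. So $f_{t''}-f_{t'}=o(1)$, contradicting (A.6). ∎

### Proof of Theorem 3.1

For the lower bound we may assume $S\preceq h^{-2}$, and Steps 1–3 use only this assumption. By Proposition 2,
$$
\epsilon\approx h^2,\qquad\kappa\approx h^4,\qquad a\preceq h^3,\qquad\bar d\preceq h^{9/2}. \tag{A.10}
$$

*Step 1: the filter stays bounded.* By Lemma A.2 there is a date $s\le n/L$ with $\alpha_s\preceq h^3$, $e_{s-1}\preceq1$ and $|f_s|\le B-2$. Start (A.3) there. As long as $|f_t|\le B$, we have $\sum v_t=O(\kappa S/\epsilon)\preceq1$. Lemma A.4 therefore applies to any two dates of one regime that are at most $h^{-2.9}$ apart.

During the $h^{-2.9}$ dates after $s$ or after a break, the lemma keeps $\hat\lambda_t$ within $o(1)$ of the interval between its initial value and $\Lambda_j$. For any later $t$ in the regime there is a $k\in[t-h^{-2.9},t]$ with $u_k^2\preceq h^{0.9}$, so the lemma gives $u_t\preceq h^{0.45}$. The increments of $f$ are $O^*(h^2)$. By induction, $|f_t|\le B$ for all $t\ge s$. Moreover, at the first date $t_0$ of regime $j\ge2$,
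$$
u_{t_0}\to\Delta_j,\qquad v_{t_0}\preceq h^{2.9}. \tag{A.11}
$$

*Step 2: the cost between breaks.* Let $b\approx h^3$ with $b\ge|a|$. We show that the dates more than $2n/L$ after the start of their regime contribute at least
$$
(1-o(1))\,\frac n{2b}\Big(a^2M_++\frac{\kappa^2}{2\epsilon}M_-\Big) \tag{A.12}
$$
to $TR_n$.

Divide these dates into intervals of length $m=\lceil h^{-3.1}\rceil$. For all but a fraction $O(1/L)$ of them, $\sum u_t^2\preceq h^{-0.1}$ on the interval and on its predecessor. Let $W$ be such an interval in regime $j$.

Each date $t$ in $W$, or in the second half of its predecessor, has a $k\in[t-h^{-2.9},t]$ with $u_k\preceq h^{1.4}$. Lemma A.4 gives $u_t\preceq h$ on this range. For $t\in W$, Lemma A.5 with $\rho\approx h$ and Lemma A.1(iii) then give
$$
u_t-u_k\preceq h^{3/2}+|a|\sum_{k\le i<t}|u_i|\preceq h^{3/2}.
$$
So $u_t\preceq h^{1.4}$ on $W$. A second use of Lemma A.5 shows that its remainders $E_t$ sum to $O^*(h^{1.9})$ over subintervals of $W$ of length at most $h^{-3}$.

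The baseline gain may be zero or negative, so we compare $u$ with a stable process. Let $X_{t+1}=(1-b)X_t+u_t$, with $X=0$ at the first date of $W$, and put $\tilde U_t=u_t-(b-a)X_t$. Squaring the recursion and summing gives
$$
2\sum_Wu_tX_t\ge2b\sum_WX_t^2-2\sum_Wu_t^2 .
$$
Since $0\le b-a\le2b$, it follows that
$$
\sum_W\tilde U_t^2\le(1+4b)\sum_Wu_t^2 .
$$

Direct substitution gives $\tilde U_{t+1}=(1-b)\tilde U_t+d_j+\nu_t+E_t$, with $\nu_t$ and $U_t$ as in Lemma A.1(iii). After the first $h^{-3.05}$ dates of $W$, Abel summation therefore gives $\tilde U_t=U_t+d_j/b+O^*(h^{1.9})$. The omitted dates contribute $O^*(h^{-0.05})$ to $\sum_W(U_t+d_j/b)^2$. This sum is at least $\sum_WU_t^2-(\sum_WU_t)^2/m$. By Lemma A.1(iii),
$$
\Lambda_j^2\sum_Wu_t^2\ge(1-o(1))\,\frac m{2b}\Big(\Lambda_ja^2+\frac{\kappa^2}{2\epsilon\Lambda_j}\Big).
$$
The right side is $\approx h^{-0.1}$, so it absorbs the errors. Summing over $W$ and $j$ proves (A.12).

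*Step 3: the cost of a break.* Define $r$ by (6) and pass to a subsequence with $r\to r_\infty\in[0,\infty]$. Let $t_0$ be the first date of regime $j\ge2$, and put
$$
\Sigma_t=\sum_{t_0\le i<t}(a+v_i),\qquad \Phi(z)=\Big(\frac{\Delta_je^{-z}}{1+\Delta_je^{-z}}\Big)^2 .
$$
Fix $\eta\in(0,1/2)$. Let $\tau$ be the first date at which $\Sigma_t\ge(1-\eta)L/10$ or $t-t_0\ge h^{-3+\eta/2}$. Up to $\tau$ we have $e^{-\Sigma_t}\ge h^{1/2}$, so Lemma A.4 and (A.11) give, uniformly,
$$
u_t=(1+o(1))\Delta_je^{-\Sigma_t},\qquad g_t^2=(1+o(1))\Phi(\Sigma_t). \tag{A.13}
$$
In particular $u_t^2$ is at least a constant times $h^{1-\eta}$. The bound on $S$ forces $\tau-t_0\preceq h^{-3+\eta}$. So $\tau$ is reached through the first condition, and $a(\tau-t_0)=o(1)$.

If $r_\infty=\infty$, then (A.4) gives
$$
\sqrt\kappa\sum_{t_0\le t<\tau}u_t^2\ge c\,r \tag{A.14}
$$
for a constant $c>0$.

If $r_\infty<\infty$, then $\epsilon$, $a$ and $v_{t_0}$ are all $o(\sqrt\kappa)$. By (A.13), the pair $(\Sigma_t,v_t/\sqrt\kappa)$ is an Euler scheme with step $\sqrt\kappa$, and with $o(1)$ errors in its vector field, for
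$$
z''=\Phi(z),\qquad z(0)=z'(0)=0 .
$$
By Gronwall's inequality it converges uniformly on compact time intervals. Fix $Q>0$ and let $t_1=t_0+\lceil Q/\sqrt\kappa\rceil$. Then
$$
\Sigma_{t_1}\to z(Q),\qquad \frac{v_{t_1}}{\sqrt\kappa}\to z'(Q),\qquad\sqrt\kappa\sum_{t_0\le t<t_1}u_t^2\to\int_0^Q\Delta_j^2e^{-2z(w)}\,dw. \tag{A.15}
$$
The equation has the first integral $(z')^2/2=G(\Delta_j)-G(\Delta_je^{-z})$. As $Q\to\infty$, the three limits in (A.15) therefore tend to $\infty$, $c_j$ and $\mathcal I_j$.

On $[t_1,\tau]$ we have $\Sigma_t\ge z(Q)-o(1)$, so $u_t^2/g_t^2$ is arbitrarily close to one when $Q$ is large. By (A.4) and $v_\tau\ge0$,
$$
\sqrt\kappa\sum_{t_1\le t<\tau}g_t^2\ge(1-\eta)r_\infty-z'(Q)-o(1).
$$
Letting $Q\to\infty$ and $\eta\to0$ gives
$$
\liminf\ \sqrt\kappa\sum_{t_0\le t<t_0+h^{-3}}u_t^2\ \ge\ \mathcal I_j+(r_\infty-c_j)_+ . \tag{A.16}
$$

*Step 4: optimization.* In Step 2 take $b=\max\{|a|,\kappa/(L\sqrt\epsilon)\}$. Then (A.12) is at least $(1-o(1))\,n\kappa\sqrt{M_+M_-/(2\epsilon)}$. When $b=|a|$ this is the inequality between arithmetic and geometric means. Otherwise the second term of (A.12) alone exceeds the bound.

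Steps 2 and 3 concern disjoint sets of dates. If $r_\infty<\infty$, substituting $\epsilon=10r\sqrt\kappa/L$ and using (A.16) gives
$$
TR_n\ge(1-o(1))\left\{n\kappa^{3/4}\sqrt{\frac{M_+M_-L}{20r}}+\frac{H(r)}{\sqrt\kappa}\right\}.
$$
For fixed $r$, the minimum of the bracket over $\kappa$ is
$$
\frac53\Big(\frac{9M_+M_-}{80}\,\frac{H(r)^3}r\Big)^{1/5}n^{2/5}L^{1/5}\ \ge\ TC^*\psi_n .
$$
If $r_\infty=\infty$, (A.14) gives the same bound with a multiple of $r$ in place of $H(r)$, and $R_n/\psi_n\to\infty$. This proves the lower bound. At the values (5), expression (6) equals $TC^*\psi_n$.

*Step 5: attainment.* Take $\vartheta_n^*$ and $s=1$. Then (A.10) holds, $a\approx h^3$, $\bar d=0$ and $r=r^*$. We proceed regime by regime, assuming (A.11) when $j\ge2$. As in Step 1, the bounds below keep $f_t$ in $[-B,B]$ by induction.

For $j\ge2$, now let $\tau$ be the first date with $\Sigma_t\ge3L/20$. Since $a>0$, we have $\tau-t_0\preceq h^{-3}$ and $\sum_{t_0\le t<\tau}v_t\le L$. Up to $\tau$, $e^{-\Sigma_t}\ge h^{3/4}/2$. Lemma A.4 again gives (A.13), and hence (A.15). Fix $\eta>0$ and split $[t_1,\tau)$ into three sets.

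1. Dates with $v_t>\eta\sqrt\kappa$. The sequence $\Sigma_t$ is increasing and gains at least $\eta\sqrt\kappa$ at each such date. They contribute $O(e^{-2z(Q)}/\eta)$ to $\sqrt\kappa\sum u_t^2$.
2. Dates with $\Sigma_t>(1+\eta)L/10$. They contribute $O^*(h^2h^{1+\eta}h^{-3})=o(1)$.
3. The remaining dates. If there are any, let $t_2$ be the last. By (A.4),
$$
\sqrt\kappa\sum_{t_1\le t\le t_2}g_t^2\le\eta-z'(Q)+(1+\eta)r^*+o(1).
$$

Letting $Q\to\infty$ and then $\eta\to0$ yields
$$
\limsup\ \sqrt\kappa\sum_{t_0\le t<\tau}u_t^2\le\mathcal I_j+(r^*-c_j)_+ . \tag{A.17}
$$

For $j=1$ put $\tau=1$. In every regime $u_\tau=O(h^{3/4})$. As long as $|u_t|\le h^{0.7}$ after $\tau$, sums of $v_t$ over $O^*(h^{-3})$ dates are $O^*(1)$. Apply Lemma A.4 with $k=\max(\tau,t-\lceil L/a\rceil)$. By induction, $u_t=O(h^{3/4})$ until the end of the regime, and $u_t\preceq h$ once $t\ge\tau+L/a$.

Lemma A.5 with $\rho\approx h$, Lemma A.1(iii) and Abel summation now give $u_t\preceq h^{3/2}$ for $t\ge\tau+3L/a$. The dates in $[\tau,\tau+3L/a]$ cost $O^*(h^{-3/2})$, which is negligible. On each later interval $W$ of length $m=\lceil h^{-3.1}\rceil$, with first date $k$, Lemma A.5 with $\rho\approx h^{3/2}$ gives
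$$
u_t=U_t+(1-a)^{t-k}u_k+O^*(h^2),
$$
where $U_t$ is defined with $b=a$. The middle term has squared norm $O^*(1)$. Hence $\sum_Wu_t^2\sim\sum_WU_t^2$. A final incomplete interval costs $O^*(h^{-0.1})$. The bound $u_t\preceq h^{3/2}$ also gives (A.11) for the next regime.

Lemma A.1(iii) and (A.17) now bound $TR_n(\vartheta_n^*)$ by $1+o(1)$ times (6), which equals $TC^*\psi_n$. ∎

### Proof of Corollary 3.1

Suppose $S\preceq h^{-2}$ along a sequence in $\Theta'$. By (A.10), $\beta\to1$ and $a\to0$. The constraint gives $0\le\beta a<1-\beta^2\preceq h^{9/2}$. Thus (A.12) applies with $b=h^3L^{-q}$ for every fixed $q$. On the dates used there $|f_t|\le B$, so $S$ is at least a constant times $L^q\,n\kappa^2/(\epsilon h^3)$. Since $n\kappa^2/(\epsilon h^3)\approx h^{-2}$, a large $q$ gives a contradiction. ∎

### Proof of Theorem 4.1

The lower bound follows from Theorem 3.1. For the upper bound we use the Hellinger argument for discretized likelihoods; compare Barron and Cover (1991). Put
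$$
\mathcal L(\vartheta)=\sum_t(y_tx_t-\hat\lambda_t+\lambda_t^0),\qquad \mathcal H(\vartheta)=\sum_t\Big(\sqrt{\hat\lambda_t}-\sqrt{\lambda_t^0}\Big)^2 .
$$
By the Poisson generating function and successive conditioning, $\exp\{(\mathcal L+\mathcal H)/2\}$ has mean one for each fixed $\vartheta$. A union bound shows that, with probability at least $1-1/n$, $\mathcal L+\mathcal H\le2\log(n|\Theta_n|)=O(L)$ throughout $\Theta_n$.

Let $\vartheta^\circ\in\Theta_n$ be obtained by rounding the five parameters of $\vartheta_n^*$. Rounding preserves $\omega=0$ and $\beta=1$, and multiplies $\kappa$, $\epsilon$ and $a$ by $1+o(1)$. Step 5 above applies to $\vartheta^\circ$. If $\Lambda_1\ne1$, the first regime is treated like the others, with $\Delta_1=1/\Lambda_1-1$. So, on $\mathcal E_n$, this filter is bounded and $\sum x_t^2=O(T\psi_n)$. Now
$$
\mathcal L(\vartheta^\circ)=\sum_t\lambda_t^0\xi_tx_t+\sum_t\lambda_t^0(x_t-u_t).
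$$
The second sum is $O(T\psi_n)$. The first is $O_P(n^{1/4})$, by Chebyshev's inequality for the martingale stopped before $\sum x_t^2$ exceeds $\sqrt n$. Hence, with probability tending to one,
$$
\mathcal H(\hat\vartheta_n)\le-\mathcal L(\vartheta^\circ)+O(L)=O(T\psi_n).
$$

Since $S=O(\mathcal H)$, Proposition 2 applies to $\hat\vartheta_n$. Its starting values allow $s=1$ in Step 1 of the proof of Theorem 3.1, so $|f_t|\le B$ for all $t$. Therefore $TR_n(\hat\vartheta_n)=O(\mathcal H(\hat\vartheta_n))$. ∎

### Auxiliary lemmas

The first lemma concerns only processes that are explicit polynomials in the data. This is what makes it uniform over the tunings.

**Lemma A.1.** *There are events $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\to1$ on which the following hold, uniformly in all dates and parameters.*

*(i) $|\xi_t|\le L$, and every interval of length at least $L^2$ contains a zero count. For $\zeta_t$ equal to $\xi_t$, $\xi_t\xi_{t-1}$ or $\xi_t^2\xi_{t-1}$,*
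$$
\sum_I(\pm1)^t\zeta_t\preceq\sqrt{|I|}.
$$
*For $|\phi|\le1$, sums of at most $m$ consecutive $\zeta_t$ with weights $1,\phi,\phi^2,\dots$, in either order, are $O^*(\sqrt{m_\phi})$.*

*(ii) Let $n^{1/3}\le m\le n^{2/3}$, let $[s-1,s+m]$ lie in one regime, and let $|\phi|\le1$. For a real vector $\mathbf z=(P_s,Y_s,d,\delta,\kappa)$ with $\kappa\ge0$, define*
$$
Y_{t+1}=\delta+\phi Y_t+\kappa\xi_t\xi_{t-1},\qquad P_{t+1}=P_t+d+Y_{t+1}\xi_t,
$$
*and let $\bar Y$ be $Y$ with $\kappa$ set to zero. Then*
$$
\max_{s+m\le t\le s+2L^2m}|\bar Y_t|+\kappa\sqrt{m_\phi}+\sqrt m\,|d|\preceq\frac1m\|P\|_{[s,s+m)}+n^{-10}|\mathbf z| .
$$

*(iii) Let $h^{2.01}\le\epsilon\le h^{1.99}$, $h^{3.01}\le b\le h^{2.99}$, $a\in\mathbb R$, $\kappa>0$ and $A=|a|+\kappa/\sqrt\epsilon$. Put*
$$
Z_1=0,\qquad Z_{t+1}=\phi Z_t+\xi_t\xi_{t-1},\qquad\nu_t=(a+\kappa Z_t)\xi_t .
$$
*Then $\sum_I\nu_t\preceq A\sqrt{|I|}$. Let $W$ be an interval of $m=\lceil h^{-3.1}\rceil$ dates in regime $j$. Let $U_{t+1}=(1-b)U_t+\nu_t$, with $U=0$ at the first date of $W$. Then $U_t\preceq A/\sqrt b$ and*
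$$
\frac1m\sum_WU_t=o\Big(\frac A{\sqrt b}\Big),\qquad\frac1m\sum_WU_t^2=\frac{1+o(1)}{2b\Lambda_j}\Big(a^2+\frac{\kappa^2}{2\epsilon\Lambda_j^2}\Big).
$$

*Proof.* The first two claims in (i) follow from union bounds. We work on the event $\max_t|\xi_t|\le L$. Let $F_t$ be predictable with $|F_t|\le1$, and let $\zeta_t$ be $\xi_t$ or $\xi_t^2-\mathbb E\xi_t^2$. Truncation at $|\xi_t|\le L$ shifts the mean of $\zeta_t$ by less than any power of $n$. The Azuma–Hoeffding inequality therefore gives
$$
\Big|\sum_IF_t\zeta_t\Big|\le L^4\sqrt{|I|} \tag{A.18}
$$
outside an event of probability $O(e^{-L^2})$. When a coefficient is bounded only on an event already constructed, we truncate it at that bound.

Such probabilities allow a union bound over polynomially many cases. By homogeneity we may take $|\mathbf z|=1$ in (ii) and $A=1$ in (iii). All quantities are then Lipschitz in the parameters, with constants polynomial in $n$. It thus suffices to treat fixed parameters on a net of polynomial size.

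(i) Use (A.18), writing $\xi_t^2=(\xi_t^2-\mathbb E\xi_t^2)+\mathbb E\xi_t^2$. The weighted bound follows by Abel summation on blocks of length $\lceil m_\phi\rceil$.

(ii) A polynomial of degree at most three in independent Poisson$(\Lambda_j)$ variables satisfies $\|\cdot\|_4\le C\|\cdot\|_2$, where $C$ does not depend on the number of variables. This standard fact follows by induction on the degree. Expand each martingale difference in orthogonal polynomials of its last variable, whose coefficients have lower degree, and apply the Burkholder and Minkowski inequalities.

Divide $[s,s+m)$ into blocks of length $k=\lfloor m/L^2\rfloor$. Given the observations before a block, the preceding fact and the Paley–Zygmund inequality show that $\sum P_t^2$ over the block is at least half its conditional mean with probability at least some $c>0$. Outside an event of probability $O(e^{-cL^2})$, this happens in at least one block. Fix such a block, with first date $t_0$ and first half $J$, and put $V=\kappa\sqrt{m_\phi}$.

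For $t>t_0$, the conditional mean of $P_t$ is affine in $t$ with slope $d$. For the conditional variance, expand $P_t$ in products of the monic orthogonal polynomials $1,\xi_l,\pi_2(\xi_l),\dots$ with $l\ge t_0$. The relevant coefficients are:

- $\kappa\phi^{l-i}$ for $\xi_l\xi_i\xi_{i-1}$, when $t_0<i<l<t$;
- $\kappa$ for $\pi_2(\xi_l)\xi_{l-1}$, when $t_0<l<t$;
- $\bar Y_{l+1}+O^*(V)$ for $\xi_l$, when $t_0\le l<t$, by (i).

For $t$ in the second half of the block, the first two groups show that $kV^2$ is $O^*$ of the conditional variance. The third group then shows the same for $\sum_J\bar Y_{l+1}^2$. Summing over $t$,
$$
k^3d^2+k^2V^2+k\sum_J\bar Y_{l+1}^2\preceq\|P\|^2_{[s,s+m)} .
$$

It remains to extrapolate $\bar Y$. We have $\bar Y_{t+2}-\bar Y_t=\phi^2(\bar Y_t-\bar Y_{t-2})$. Along each parity class the increments therefore have constant sign and nonincreasing modulus. In each class choose two dates of $J+1$, a distance of order $k$ apart, at which $|\bar Y|$ is at most a constant times its root mean square on $J+1$. Linear extrapolation bounds $|\bar Y_t|$ at all later dates up to $s+2L^2m$ by $O(L^4)$ times that root mean square. This proves (ii).

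(iii) Let $A=1$ and $\sigma^2=1/\Lambda_j$. By (i), $Z_t\preceq\epsilon^{-1/2}$. Then (A.18) gives the bound on $\sum_I\nu_t$, and Abel summation gives $U_t\preceq b^{-1/2}$. Summing the recursions for $Z_t$ and $Z_t^2$ over $W$, and using (A.18),
$$
\epsilon\sum_WZ_t\preceq\sqrt m,\qquad(1-\phi^2)\sum_WZ_t^2=m\sigma^4+O^*(\sqrt{m/\epsilon}).
$$
Since $\epsilon m$ grows polynomially, another use of (A.18) gives
$$
\sum_W\nu_t^2=(1+o(1))\,m\sigma^2\{a^2+\kappa^2\sigma^4/(2\epsilon)\}.
$$
The recursions for $U_t$ and $U_t^2$ give in the same way
$$
b\sum_WU_t\preceq\sqrt m,\qquad(2b-b^2)\sum_WU_t^2=\sum_W\nu_t^2+O^*(\sqrt{m/b}).
$$
As $bm$ also grows polynomially, (iii) follows. ∎

For the next lemma let $N=\lceil L^2\rceil$ and $n^{1/3}\le m\le n^{2/3}$. A *window at scale $m$* is an interval of $(N+3)m$ dates in one regime. It is *calm* if $\sum\min(x_t^2,1)\le L^{-D}$ over it. The last date of a calm window is an *anchor*.

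**Lemma A.2.** *There is a constant $D$ such that the following holds on $\mathcal E_n$, for large $n$ and every $\vartheta\in\Theta$. On the last $m$ dates of a calm window at scale $m$ in regime $j$,*
$$
|\alpha_t|+\kappa\sqrt{m_\phi}+\sqrt m\,|d_j|\le1/m+|\gamma| .
$$
*If every regime contains a calm window at scale $m$, then $\bar d=O(m^{-3/2})$. If $S\le S_0$ and an interval of $\ell$ dates in one regime is divided into windows at scale $m=\lfloor\ell/(S_0L^{D+3})\rfloor$, then all but a fraction $O(1/L)$ of them are calm.*

*Proof.* Choose $s_1$ among the first $m$ dates of the window, after its first date, with $y_{s_1-1}=0$. For $i\le N+1$ let $s_i=s_1+(i-1)m$. Put $V=\kappa\sqrt{m_\phi}$ and
$$
A_i=\max_{t\ge s_i}|\alpha_t|+V+\sqrt m\,|d_j|,
$$
where the maximum is taken within the window. There $|x_t|\le1$, so $e_t-\xi_t\preceq|x_t|$. By (3), $\delta\preceq A_{N+1}$. Since $e_{s_1-1}=-1$, (A.1) gives $|\alpha_{s_1}|\le2+|\gamma|+|d_j|$. Iterating (3),
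$$
A_1\le n^2(1+|\gamma|+A_{N+1}). \tag{A.19}
$$

For $i\le N$, start the processes of Lemma A.1(ii) at $s=s_i$, with $P_s=x_s$, $Y_s=\alpha_s$ and $d=d_j$. Then $|\mathbf z|\preceq1+A_i$. Write $\theta_k=e_ke_{k-1}-\xi_k\xi_{k-1}$, so that $\theta_k\preceq|x_k|+|x_{k-1}|$. By the Cauchy–Schwarz inequality,
$$
\alpha_t-Y_t=\kappa\sum_{s\le k<t}\phi^{t-1-k}\theta_k\preceq V .
$$
With Lemma A.1(i), this gives $\alpha_t-\bar Y_t\preceq V$ throughout the rest of the window. Interchanging the order of summation also gives
$$
x_t-P_t=\sum_{s\le l<t}\{-\gamma x_l+\alpha_{l+1}(e_l-\xi_l)\}+\kappa\sum_{s\le k<t}\theta_k\sum_{k\le l<t}\phi^{l-k}\xi_l .
$$
For $t<s+m$ the inner sum is $O^*(\sqrt{m_\phi})$, and $\sum|x_l|\le\sqrt m\,L^{-D/2}$. Hence
$$
\|P\|_{[s,s+m)}\preceq L^{-D/2}\{1+m(|\gamma|+A_i)\},
$$
where the implied power of $L$ does not depend on $D$. For $D$ large, Lemma A.1(ii) yields
$$
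A_{i+1}\le\tfrac14(1/m+|\gamma|+A_i).
$$
So $A_{N+1}\le\frac13(1/m+|\gamma|)+4^{-N}A_1$, and (A.19) proves the first claim.

The second claim follows from $|d_j|\le(1/m+|\gamma|)/\sqrt m$ and $|\gamma|=|d_1-d_2|/|\log(\Lambda_1/\Lambda_2)|$. For the third, the number of windows is of order $S_0L^{D+1}$, and at most $S_0L^D$ of them fail to be calm. ∎

**Lemma A.3.** *Assume (A.7) and $\bar\epsilon\preceq h^2$. Let $|J|\le h^{-2}$. Suppose that $J$ and the date before it lie in one regime, and that $|f_t|\le B$ and $\alpha_t\preceq h^2$ on these dates. Then, on $\mathcal E_n$,*
$$
\sum_J(\pm1)^t\chi_t\preceq\|u\|_J+h^2|J| .
$$

*Proof.* We have $\kappa\preceq h^4$ and
$$
\alpha_{t+2}-\alpha_t=(1+\phi)\delta-(1-\phi^2)\alpha_t+O^*(\kappa)\preceq h^4 .
$$
For $k<t$ in $J$, Abel summation on each parity class gives $\sum_{k\le i<t}\alpha_{i+1}\xi_i\preceq h^2\sqrt{t-k}$. By (A.2) and the Cauchy–Schwarz inequality,
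$$
u_t-u_k\preceq h^2(1+\|u\|_J)\sqrt{t-k}.
$$
Replacing $u_{t-1}$ by $u_t$ in $e_{t-1}$ costs $O^*(h^2)$, so
$$
\chi_t=\Big\{\frac1{(1+u_t)^2}-1\Big\}\xi_t\xi_{t-1}-\frac{u_t}{(1+u_t)^2}(\xi_t+\xi_{t-1})+O^*(h^2).
$$
Both coefficients are Lipschitz functions of $u_t$ on the relevant range and vanish at zero. Apply (A.5), using $\sqrt{|J|}\min_J|u_t|\le\|u\|_J$ and $h^2|J|\le1$. ∎

**Lemma A.4.** *Assume (A.10), and work on $\mathcal E_n$. Start (A.3) at a date $s$ with $\alpha_s\preceq h^3$ and $e_{s-1}\preceq1$, and suppose $|f_i|\le B$ for $s\le i\le t$. Then $\alpha_i\preceq h^2$ for $s\le i\le t+1$. If $k\in[s,t]$ lies in the same regime as $t$, and*
$$
t-k\preceq h^{-3},\qquad\sum_{k\le i<t}v_i\preceq1,\qquad a(t-k)\ge-1,
$$
*then*
$$
u_t=(1+o(1))\,u_k\exp\Big\{-\sum_{k\le i<t}(a+v_i)\Big\}+O^*(h).
$$

*Proof.* Both $\alpha_i$ and $v_i\ge0$ are $O^*(\kappa/\epsilon)=O^*(h^2)$. Condition (A.10) implies (A.7), so Lemma A.3 applies. Put $w_i=\alpha_i-a-v_i$. Then
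$$
w_{i+1}=\phi w_i+\kappa(\xi_i\xi_{i-1}+\chi_i).
$$
The bracket sums to $O^*(\sqrt{|I|})$ when $|I|\le h^{-2}$. Abel summation on blocks gives the first of the bounds
$$
w_i\preceq h^3,\qquad w_i-w_l\preceq h^4\sqrt{|i-l|}. \tag{A.20}
$$
The second follows by summing the recursion when $|i-l|\le h^{-2}$, and from the first otherwise.

Let $I\subset[k,t)$. By (A.4), $\|u\|_I^2\preceq h^{-2}$. Applying Lemma A.3 on $O^*(h^{-1})$ blocks, with the Cauchy–Schwarz inequality, gives $\sum_I\chi_i\preceq h^{-3/2}$. Summing the recursion for $w$ then gives
$$
\sum_Iw_i\preceq\epsilon^{-1}(h^3+\kappa h^{-3/2})\preceq h^{1/2}.
$$
Also $\sum_I|\alpha_i|\preceq1$ and $\sum_I\alpha_i^2\preceq h^2$. The products $\Pi_i=\prod_{i\le l<t}(1-\alpha_l)$, $k\le i\le t$, therefore satisfy
$$
\Pi_i=(1+o(1))\exp\Big\{-\sum_{i\le l<t}(a+v_l)\Big\}=O(1),
$$
and their total variation is $O^*(1)$.

Since $\alpha_{i+1}-\alpha_i\preceq h^4$, (A.2) reads
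$$
u_{i+1}=(1-\alpha_i)u_i+\alpha_i\xi_i+O^*(h^4).
$$
By Abel summation it remains to show $\sum_I\alpha_i\xi_i\preceq h$. The contribution of $a$ is $O^*(h^{3/2})$. That of $w_i$ is $O^*(h)$, by (A.5) and (A.20). For $v_i$, expand its recursion from the first date of $I$ and interchange the sums. Lemma A.1(i) gives
$$
\sum_Iv_i\xi_i\preceq\epsilon^{-1/2}\Big(\max_Iv_i+\kappa\sum_Ig_i^2\Big)\preceq h .
$$
This completes the proof. ∎

**Lemma A.5.** *In the setting of the first two sentences of Lemma A.4, let $|J|\le h^{-3}$. Suppose that $J$ and the preceding $\lceil h^{-2.1}\rceil$ dates lie in $[s,t]$, that $u_i\preceq h$ on these dates, and that they and the date after $J$ lie in regime $j$. Suppose also that $|u_i|\le\rho$ on $J$, where $h^{3/2}\le\rho\preceq h$. Then*
$$
u_{i+1}=(1-a)u_i+d_j+\nu_i+E_i\quad(i\in J),\qquad\text{with}\quad\sum_JE_i\preceq\rho h^{1/2}.
$$

*Proof.* Put $q_i=\alpha_i-a-\kappa Z_i$, so that $q_{i+1}=\phi q_i+\kappa(g_i^2+\chi_i)$. On the dates where $u_i\preceq h$, Lemma A.3 shows that the bracket sums to $O^*(h\sqrt{|I|})$ when $|I|\le h^{-2}$. Earlier values of $q$ are $O^*(h^2)$ and are discounted faster than any power of $n$. Arguing as for (A.20), we obtain on $J$
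$$
q_i\preceq h^4,\qquad q_i-q_l\preceq h^5\sqrt{|i-l|}.
$$
In particular $\alpha_i\preceq h^3$ and $\alpha_{i+1}=\alpha_i+\kappa\xi_i\xi_{i-1}+O^*(h^5)$. By (A.2),
$$
E_i=-\kappa Z_iu_i+q_i\xi_i+\kappa\xi_i^2\xi_{i-1}+O^*(h^5).
$$

For $I\subset J$, (A.5) and Lemma A.1(i) show that the last three terms sum to $O^*(h^4\sqrt{|I|}+h^5|I|)$. This is $O^*(h^2)$, and hence $O^*(\rho h^{1/2})$. Together with $\sum_I\nu_i\preceq h^3\sqrt{|I|}$, the same bound gives
$$
u_i-u_l\preceq\rho h^{3/2}\sqrt{|i-l|}\qquad(i,l\in J).
$$

Finally, $\kappa\sum_IZ_i\preceq h^2\sqrt{|I|}$. This follows from $Z_i\preceq h^{-1}$ when $|I|\le h^{-2}$, and from summing the recursion for $Z$ otherwise. By (A.5),
$$
\kappa\sum_JZ_iu_i\preceq\rho h^2\sqrt{|J|}+\rho h^{7/2}|J|\preceq\rho h^{1/2},
$$
which proves the lemma. ∎
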